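\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\def\gN{\mathcal{N}}
\def\vzero{{\bm 0}}\def\vone{{\bm 1}}
\def\vg{{\bm g}}\def\vp{{\bm p}}\def\vq{{\bm q}}
\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}
\def\mA{{\bm A}}\def\mD{{\bm D}}\def\mI{{\bm I}}\def\mJ{{\bm J}}
\def\mK{{\bm K}}\def\mM{{\bm M}}\def\mP{{\bm P}}\def\mQ{{\bm Q}}
\def\mW{{\bm W}}\def\mX{{\bm X}}
\def\mXi{{\bm\Xi}}\def\mOm{{\bm\Omega}}

\begin{document}

\title{An Elementary Convergence Proof for the Decentralized
Differentially Private Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
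We give a short proof of the convergence theorem of Campbell, Scaglione and
Peisert for the Decentralized Differentially Private Power Method (D-DP-PM).
The original argument invokes the Hanson--Wright inequality and the
Davis--Kahan theorem. Ours needs only the spectral theorem, the
Cauchy--Schwarz inequality and the maximum of the normal density. It yields
the same constants, for every failure probability $\gamma$ and every
admissible value of the theorem's slack parameter. We first prove an explicit
error bound with no slack parameter, and then deduce the original bound by
comparing the trace of one matrix with its norm. The explicit bound remains
informative at high confidence, where the original does not, and its
dependence on $\gamma$ is optimal up to a constant as $\gamma\to0$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a dataset is spread over a network, its owners may want
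its principal components without showing one another their records. Suppose
that the rows of $\mX\in\R^{n\times d}$ are divided among $m$ agents,
\begin{align}
 \mX=\begin{bmatrix}\mX_1^\top&\cdots&\mX_m^\top\end{bmatrix}^\top,
 \qquad \mX_i\in\R^{n_i\times d}.
\end{align}
For this setting Campbell, Scaglione and Peisert \cite{csp} introduced the
D-DP-PM, which estimates the principal eigenvector of $\mX\mX^\top$ through
consensus averaging and adds Gaussian noise for Differential Privacy (DP).
Their main result, \cite[Theorem~3]{csp}, bounds the error by a concentration
term, a consensus term and a power iteration term. In this paper we prove that
theorem without a concentration inequality.

\subsection{Notation and Preliminaries}
Let $n\ge2$ and $\mA:=\mX\mX^\top$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ and unit principal eigenvector $\vv$. We
write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$
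for the Frobenius norm, and $\preceq$ for the positive semidefinite order.
Logarithms are natural. With $\mP:=\mI-\vv\vv^\top$, the error of a nonzero
vector $\vq$ is $\sin(\vv,\vq)=\norm{\mP\vq}/\norm{\vq}$. Finally,
$n_*:=\max_i n_i$, and $\mJ:=\vone\vone^\top/m$ is the $m\times m$ averaging
matrix.

\subsection{Prior Art}
The D-DP-PM builds on the consensus power method of \cite{spk}. Noisy power
iterations are usually analyzed one step at a time, under a smallness condition
on each perturbation. This is the approach of \cite{hr,hp}, refined in
\cite{balcan} and applied to decentralized problems in \cite{nicolas,aem}.
Instead, \cite{csp} makes the iteration linear, so that its output is exactly
Gaussian. We keep that idea, along with the computation in \cite{csp} of the
variance in each eigendirection. The proof in \cite{csp} is the only earlier
proof of their theorem that we know.

Two of our ingredients are borrowed. Gaussian anti-concentration is the
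classical tool for the power method with a random start \cite{dixon,kw}, and
the closest form to ours is the one-step power method lemma of
\cite[Lemma~3.1]{jain}. Our comparison of two eigenvectors is the curvature
argument of Vu and Lei \cite{vulei}, which gives a rank-one form of the
Davis--Kahan theorem \cite{dk,yws}. Each takes a few lines and is proved here.

We depart from \cite{csp} in the treatment of the randomness. There, the
Hanson--Wright inequality is applied to an indefinite quadratic form in $n$
variables. Here, we only ask whether one Gaussian coordinate is close to zero.
This suffices because, for thresholds below one, the quadratic form has at most
one eigenvalue of the favorable sign.

\medskip
\noindent\textbf{Contributions}:
\begin{itemize}
\item We give an elementary, self-contained proof of \cite[Theorem~3]{csp}
with its original constants (Theorem~\ref{th:conv}).
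\item We obtain it from an explicit bound that holds for every failure
probability (Theorem~\ref{th:tail}).
\item We show that the original bound is trivial at high confidence
(Corollary~\ref{cor:triv}), and that the explicit bound has the right order
there (Section~\ref{sec:eval}).
\end{itemize}

\section{The Method}
We recall the algorithm of \cite{csp} for the principal eigenvector, which is
the case their theorem concerns.

\subsection{Decentralized Power Iteration}
A power step multiplies $\vq$ by $\mA$. Agent $i$, holding the block
$\vq_i\in\R^{n_i}$, needs only the sum $\sum_j\mX_j^\top\vq_j$ to perform its
part. It estimates this sum by $c\ge1$ rounds of averaging with a mixing matrix
$\mW$.

\begin{assumption}\label{as:data}
$\lambda_1>\lambda_2$, and the rows of $\mX$ have norm at most one.
\end{assumption}
\begin{assumption}\label{as:mix}
$\mW$ is symmetric and doubly stochastic.
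\end{assumption}

The estimate at agent $i$ is $m\sum_j(\mW^c)_{ij}\mX_j^\top\vq_j$. With
$\mD:=\diag(\mX_1,\dots,\mX_m)$, the network therefore multiplies by the
symmetric matrix
\begin{align}
 \mXi:=m\,\mD(\mW^c\otimes\mI_d)\mD^\top .
\end{align}
Replacing $\mW^c$ by $\mJ$ in this formula gives $\mA$. Let $\mu_1$ be the
largest eigenvalue of $\mXi$, let $\vu$ be a corresponding unit eigenvector,
and put $\mP_\vu:=\mI-\vu\vu^\top$. Second eigenvalues are taken in modulus:
$\mu_2$ is the largest modulus of the other $n-1$ eigenvalues of $\mXi$, and
$\lambda_2(\mW):=\norm{\mW-\mJ}$.

\subsection{Decentralized DP-Power Iteration}
The private method scales each product by a fixed number $\alpha$ and then adds
noise:
\begin{align}
 \vq^{(t)}=\alpha\mXi\vq^{(t-1)}+\vp^{(t)},\qquad t=1,\dots,T.
 \label{eq:iter}
\end{align}
Here $\vq^{(0)}\sim\gN(\vzero,\sigma_\vq^2\mI)$ and the
$\vp^{(t)}\sim\gN(\vzero,\sigma_\vp^2(t)\mI)$ are independent. As in
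\cite{csp}, $\alpha$, $\sigma_\vq$ and $\mu_1$ are nonzero. We write
$\vq:=\vq^{(T)}\sim\gN(\vzero,\mOm)$ for the output before normalization.

\section{Analysis}
The analysis in \cite{csp} has a privacy part and a convergence part. Our
results concern the second.

\subsection{Privacy}
If a release has densities $h$ and $h'$ under adjacent datasets, Markov's
inequality gives
$\Pr_h(\log(h/h')>\epsilon)\le e^{-\beta\epsilon}\,\E_h(h/h')^\beta$ for
$\beta>0$. This is the R\'enyi tail bound of \cite[Theorem~2]{csp}, proved as it
is there. We have nothing to simplify in it and do not use it below.

\subsection{Convergence}
Define
\begin{align}
 \rho:=\frac{\sigma_\vq^2+\sum_{k=1}^T(\alpha\mu_2)^{-2k}\sigma_\vp^2(k)}
            {\sigma_\vq^2+\sum_{k=1}^T(\alpha\mu_1)^{-2k}\sigma_\vp^2(k)},
\end{align}
and abbreviate the consensus and power iteration terms by
\begin{align}
 a:=\frac{n_*m\lambda_2^c(\mW)}{\lambda_1-\lambda_2},\qquad
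 b:=(n-1)\rho\left(\frac{\mu_2}{\mu_1}\right)^{2T}.
\end{align}
At $\mu_2=0$, $b$ is defined by continuity. We begin with the explicit bound.

\begin{theorem}\label{th:tail}
Under Assumptions \ref{as:data} and \ref{as:mix}, for every $\gamma\in(0,1)$,
with probability at least $1-\gamma$,
\begin{align}
 \sin^2(\vv,\vq)\le 2a+\frac{2b}{\pi\gamma^2}.\label{eq:tail}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{pf:tail}. From it we deduce the main theorem.

\begin{theorem}[{\cite[Theorem~3]{csp}}]\label{th:conv}
Let Assumptions \ref{as:data} and \ref{as:mix} hold and let $\gamma\in(0,1)$.
Put $\mQ:=\mOm^{1/2}\mP\mOm^{1/2}$, $L:=\log(1/\gamma)$ and
\begin{align}
 \Theta&:=1-\frac{\vv^\top\mOm\vv}{\Tr\mOm}+\Delta,\label{eq:theta}\\
 H&:=\frac{2\norm{\mQ-\Theta\mOm}_F\sqrt L+2\norm{\mQ-\Theta\mOm}L}{\Tr\mOm},
\end{align}
where $\Delta$ is any number satisfying $\Delta\ge H$. Then, with probability
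at least $1-\gamma$,
\begin{align}
 \sin^2(\vv,\vq)\le H+2(a+b).\label{eq:conv}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{pf:conv}. For $\gamma\ge1/\sqrt\pi$,
\eqref{eq:tail} already implies \eqref{eq:conv}. For smaller $\gamma$, the
condition $\Delta\ge H$ forces the trace of $\Theta\mOm-\mQ$ to exceed its
norm, unless that matrix is zero. This is impossible when $\Theta<1$, and when
$\Theta\ge1$ the right side of \eqref{eq:conv} is at least one.

The argument gives slightly more than the original. The proof in \cite{csp}
passes through $\sin^2(\vv,\vq)\le\Theta$, which yields \eqref{eq:conv} when
$\Delta=H$, whereas ours covers every $\Delta\ge H$. Ours remains valid if the
Frobenius term is deleted from $H$. It also does without their hypothesis
$\norm{\mXi-\mA}\le\lambda_1-\lambda_2$ and without distinctness of the lower
eigenvalues.

Our statement follows the proof in \cite{csp} on three points where the printed
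statement is misprinted or silent.
\begin{enumerate}
\item The numerator in \eqref{eq:theta} is printed as $\vv^\top\vv$, while the
trace computation in their proof uses $\vv^\top\mOm\vv$. The printed version is
false (Section~\ref{sec:read}).
\item Their proof uses an orthonormal eigenbasis of $\mXi$, and treats $\mu_2$
and $\lambda_2(\mW)$ as bounds on the moduli of all lower eigenvalues. We have
made symmetry and moduli explicit. For $\mW\succeq\vzero$, as in their
experiments, moduli and signed eigenvalues agree. In general the signed version
is false (Section~\ref{sec:read}).
\item Their proof asserts $\norm{\mXi-\mA}\le n_im\lambda_2^c(\mW)$, with $i$
unspecified. We prove this for the largest block, under the row normalization
used in their experiments. The normalization has no other role: for arbitrary
rows, both theorems hold with any
$a\ge\norm{\mXi-\mA}/(\lambda_1-\lambda_2)$.
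\end{enumerate}

The proof also shows when \eqref{eq:conv} can be informative.

\begin{corollary}\label{cor:triv}
If $\gamma\le0.87$ and $\sigma_\vp(T)>0$, then the right side of
\eqref{eq:conv} is at least one whenever $\Delta\ge H$.
\end{corollary}

See Appendix~\ref{pf:triv} for the proof. At high confidence one should
therefore use \eqref{eq:tail}. When $\mu_2<\mu_1$ and $\rho$ stays bounded, as
under the noise schedule of \cite[Corollary~1]{csp}, the factor $\gamma^{-2}$
costs only about $\log(1/\gamma)/\log(\mu_1/\mu_2)$ further iterations.

\section{Evaluation on Exact Examples}\label{sec:eval}
The following examples test the statements above and play no part in the
proofs. Throughout, $T=c=\alpha=1$ and $\sigma_\vp=0$, and each agent holds one
row.

\subsection{Confidence vs.\ Accuracy}
Take $m=2$, $\mW=\mJ$ and $\mX=\diag(1,\sqrt r)$ with $0<r<1$. Then $a=0$,
$b=r^2$ and $\mOm=\sigma_\vq^2\diag(1,r^2)$. For a standard Cauchy variable
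$C$,
\begin{align}
 \frac{\sin^2(\vv,\vq)}{b}=\frac{C^2}{1+r^2C^2}\longrightarrow C^2
 \qquad(r\to0).
\end{align}
The $(1-\gamma)$-quantile of $C^2$ is $\cot^2(\pi\gamma/2)$, which is asymptotic
to $4/(\pi\gamma)^2$ as $\gamma\to0$. In this limit the coefficient of $b$ in
\eqref{eq:tail} is thus within a factor $\pi/2$ of the best possible. In
particular, it cannot be replaced by a power of $\log(1/\gamma)$.

\subsection{Reading of the Statement}\label{sec:read}
Suppose \eqref{eq:theta} had numerator $\vv^\top\vv$. In the example above take
$\gamma=e^{-4}$ and $\Delta=1/\Tr\mOm-1$. Then $\Theta=0$ and $H\le12r^2$, and
$\Delta\ge H$ for small $\sigma_\vq$. The conclusion would be
$\Pr(\sin^2(\vv,\vq)>14r^2)\le e^{-4}<0.02$. However, as $r\to0$ this
probability tends to $\Pr(C^2>14)>0.16$.

Next suppose second eigenvalues were signed. Take $\mX=\vone\in\R^{12}$, and let
$\mW$ be one tenth of the adjacency matrix of the complete multipartite graph
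with six parts of size two. Its eigenvalues are $1$, $0$ (six times) and $-1/5$
(five times), and $\mXi=12\mW$. The assumptions of \cite{csp} hold, and we would
have $a=b=0$. As $\gamma\to1$, the choice $\Theta=1$ satisfies $\Delta\ge H$,
with $H=O(\sqrt L)$. Since $25\tan^2(\vv,\vq)$ is a ratio $\chi_5^2/\chi_1^2$ of
independent variables, \eqref{eq:conv} would have probability
$O(H^{5/2})=O(L^{5/4})$. This is eventually less than $1-\gamma\sim L$.

\section{Conclusion}
The convergence theorem for the D-DP-PM follows from a comparison of Rayleigh
quotients, a bound on one normal density, and a comparison of a trace with a
norm. The same steps give an explicit error bound that can be used at any
confidence level.

\appendix
\subsection{Consensus Proof}\label{pf:cons}
We show that
\begin{align}
 \mP\preceq\mP_\vu+2a\mI.\label{eq:proj}
\end{align}
\begin{proof}
We have $\mW^c-\mJ=(\mW-\mJ)^c$ and
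$\norm{\mD}^2\le\max_i\norm{\mX_i}_F^2\le n_*$. Hence
\begin{align*}
 \norm{\mXi-\mA}&=m\norm{\mD((\mW-\mJ)^c\otimes\mI_d)\mD^\top}\\
 &\le n_*m\lambda_2^c(\mW)=a(\lambda_1-\lambda_2).
\end{align*}
Let $s:=\sin(\vv,\vu)$ and $\mK:=\mP-\mP_\vu=\vu\vu^\top-\vv\vv^\top$. This
matrix has rank at most two, trace zero and $\Tr\mK^2=2s^2$, so its eigenvalues
are $s$, $-s$ and zeros. Using first
$\vu^\top\mA\vu\le\lambda_1(1-s^2)+\lambda_2s^2$ and then
$\vu^\top\mXi\vu\ge\vv^\top\mXi\vv$, we get
\begin{align*}
 (\lambda_1-\lambda_2)s^2&\le\vv^\top\mA\vv-\vu^\top\mA\vu\\
 &\le\Tr((\mXi-\mA)\mK)\le2s\norm{\mXi-\mA}.
\end{align*}
Thus $\norm{\mK}=s\le2a$.
\end{proof}

\subsection{Convergence}
\subsubsection{Theorem \ref{th:tail}}\label{pf:tail}
\begin{proof}
Unrolling \eqref{eq:iter} gives $\mOm=f(\mXi)$, where
\begin{align*}
 f(x):=\sigma_\vq^2(\alpha x)^{2T}
 +\sum_{k=1}^T\sigma_\vp^2(k)(\alpha x)^{2(T-k)}.
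\end{align*}
So $\vu$ is an eigenvector of $\mOm$ with eigenvalue $\tau^2:=f(\mu_1)>0$, and
$\vu^\top\vq\sim\gN(0,\tau^2)$ is independent of $\mP_\vu\vq$. Since $f(x)$
increases with $|x|$,
\begin{align}
 \E\norm{\mP_\vu\vq}^2=\Tr(\mP_\vu\mOm)\le(n-1)f(\mu_2)=b\tau^2.
 \label{eq:var}
\end{align}
The density of $\vu^\top\vq$ is at most $1/(\tau\sqrt{2\pi})$. Conditioning on
$\mP_\vu\vq$ and then applying Cauchy--Schwarz, we find for $t>0$ that
\begin{align*}
 \Pr\left(|\vu^\top\vq|<\frac{\norm{\mP_\vu\vq}}{\sqrt t}\right)
 \le\frac{2\,\E\norm{\mP_\vu\vq}}{\tau\sqrt{2\pi t}}
 \le\sqrt{\frac{2b}{\pi t}}.
\end{align*}
Outside this event $\norm{\mP_\vu\vq}^2\le t\norm{\vq}^2$, so \eqref{eq:proj}
gives $\sin^2(\vv,\vq)\le2a+t$. Take $t=2b/(\pi\gamma^2)$, or let
$t\downarrow0$ if $b=0$.
\end{proof}

\subsubsection{Theorem \ref{th:conv}}\label{pf:conv}
\begin{proof}
If $\pi\gamma^2\ge1$, apply Theorem~\ref{th:tail}. Otherwise $2L>\log\pi>1$.
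Scaling all the variances by a common factor changes nothing in the statement,
so assume $\Tr\mOm=1$. Put
\begin{align*}
 \vw:=\mOm^{1/2}\vv,\qquad
 \mM:=\Theta\mOm-\mQ=\vw\vw^\top+(\Theta-1)\mOm.
\end{align*}
By hypothesis,
\begin{align}
 \Tr\mM=\Delta\ge H\ge2L\norm{\mM}.\label{eq:trace}
\end{align}
By \eqref{eq:proj}, \eqref{eq:var} and $\tau^2\le\Tr\mOm=1$,
\begin{align}
 1-\norm{\vw}^2=\Tr(\mP\mOm)\le2a+b.\label{eq:mean}
\end{align}

If $\Theta\ge1$, then $\mM\succeq\vw\vw^\top$, so $H\ge\norm{\vw}^2$. By
\eqref{eq:mean} the right side of \eqref{eq:conv} is at least one, and
\eqref{eq:conv} holds.

If $\Theta<1$, then $\mM$ is negative semidefinite on $\vw^\perp$. It therefore
has at most one positive eigenvalue, and $\Tr\mM\le\norm{\mM}$. Since $2L>1$,
\eqref{eq:trace} forces $\mM=\vzero$ and $\Delta=0$. Writing
$\vq=\mOm^{1/2}\vg$ with $\vg$ standard normal, we have almost surely
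\begin{align*}
 \sin^2(\vv,\vq)=\frac{\vg^\top\mQ\vg}{\vg^\top\mOm\vg}
 =\Theta=1-\norm{\vw}^2,
\end{align*}
and \eqref{eq:mean} gives \eqref{eq:conv}.
\end{proof}

\subsubsection{Corollary \ref{cor:triv}}\label{pf:triv}
\begin{proof}
As $\norm{\mM}_F\ge\norm{\mM}$, the factor $2L$ in \eqref{eq:trace} can be
replaced by $2\sqrt L+2L$, which exceeds one for $\gamma\le0.87$. The two cases
above then apply. Since $\mOm\succeq\sigma_\vp^2(T)\mI$ is invertible and $\mP$
is not a multiple of $\mI$, the matrix
$\mM=\mOm^{1/2}(\Theta\mI-\mP)\mOm^{1/2}$ is nonzero. Only the case
$\Theta\ge1$ remains.
\end{proof}

\end{document}
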